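# The price of decomposition in linear bounding of arbitrary scalar functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural network certifiers obtain linear bounds for a function of many variables by splitting it into neurons and bounding each neuron separately. Neurons with arbitrary activations can now be bounded optimally, so one may hope that a well-chosen network makes the combined bound nearly optimal too. For constant bounds this is true, by the universal approximation theorem for certified networks. We show that for linear bounds it fails at every fixed depth, and we determine the loss.

On a ball of radius $r$, the optimal linear bounds of a smooth $f:\mathbb R^d\to\mathbb R$ are about $r^2$ times the *operator* norm of its Hessian apart. We prove that as $r\to0$, neuron-wise bounds for any networks of depth $L$ converging to $f$ are on average at least $r^2/(8\pi L^{3/2})$ times the *nuclear* norm apart. This holds for any width and arbitrary continuous activations, and depth two attains the nuclear norm. At fixed depth the worst-case price of decomposition is therefore $\Theta(\sqrt d)$ for $\ell_\infty$ regions and $\Theta(d)$ for $\ell_2$ regions. Products and other gates of bounded arity do not remove it. Tightness within a constant factor requires depth $\Omega(d^{1/3})$ for $\ell_\infty$. For $\ell_2$ it requires both depth $\Omega(d^{2/3})$ and $2^{\Omega(d)}$ neurons.

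## 1 Introduction

To certify a neural network is to prove that a property holds for every input in a region. Scalable certifiers enclose each activation between linear functions and combine the enclosures into linear bounds on the output in terms of the input [13, 16, 18]. These bounds are needed whenever the property relates the output to the input. This happens when the network is a residual block, or a controller whose output is added to the state of a system.

The individual enclosures are well understood. Biktairov and Deshmukh [4] characterized the linear bounds of least discrepancy volume, and their algorithm SOL finds them to any accuracy for Lipschitz functions. They also argue that splitting a function into elementary operations must produce loose bounds. Their evidence is experimental and concerns particular decompositions. The claim matters because bounding a function of $d$ variables directly can take time exponential in $d$.

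A function has infinitely many decompositions, exact and approximate, and SOL lets us use almost any activation in them. So we ask: *does every function have an approximating network whose neuron-wise linear bounds are nearly as tight as the optimal linear bounds of the function itself?*

Two known results suggest that it might. Kolmogorov's theorem represents every continuous function on a cube by two layers of univariate activations [9]. Every such function also has an approximating network on which even interval arithmetic gives nearly optimal constant bounds, on all boxes at once [2, 15].

We show that linear bounds behave differently. Our contributions are the following:

- we determine the tightest neuron-wise bounds achievable on small regions, for every smooth function and every norm, up to a factor depending only on depth (Theorem 1);
- we show that neither width, nor the choice of activations, nor gates with boundedly many inputs avoids a loss that grows with the dimension;
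- we give explicit bounds at finite radius (Theorems 2 and 3), including a size lower bound valid at every depth.

The lower bound rests on one observation. As the region moves, the slope of a tight bound has to follow $\nabla f$. A neuron can change this slope only through one scalar, its own slope, so it contributes a rank-one matrix to the Hessian. We show that each contribution is paid for by slack in the relaxation, and that these payments do not cancel.

## 2 Related work

LinSyn [11], SOL [4] and SLiR [8] construct linear bounds for general activations, and α-CROWN [17] optimizes their slopes jointly. Salman et al. [12] identified the convex relaxation that limits such methods on a given network. We study that relaxation while also optimizing over the network. Relaxations that use more than the range of each pre-activation [7, 14] are outside our model.

Baader et al. [2] and Wang et al. [15] proved universal approximation for constant bounds. In the other direction, Baader et al. [3] showed that no ReLU network computing the maximum of two inputs is analyzed exactly by single-neuron relaxations. That obstruction disappears once any positive error is allowed, by [2]. Ours survives approximation and grows with the dimension.

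The closest quantitative result is due to Boland et al. [5]. They showed that the term-by-term McCormick relaxation of a bilinear function can be $\Theta(\sqrt d)$ times looser than its convex hull. This concerns one fixed decomposition. We show that all decompositions of bounded depth lose the same factor, and we identify the corresponding quantity for every smooth function and norm.

In the Euclidean case that quantity is the Hessian–Schatten total variation, proposed in [1] as a complexity measure. Our Lemma 1 is in the spirit of McShane's dimension-free extension of scalar Lipschitz functions [10]. Describing relaxed states by interpolation weights between the two sides of each neuron appears in [6].

## 3 Neuron-wise linear bounding

We first define the tightest bounds that neuron-wise reasoning can give, and then state the main theorem. Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$ and closed balls $B(x,r)$. We write $\operatorname{osc}$ for maximum minus minimum.

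**Definition (Network).** *A network $N$ of depth $L$ and arity $k$ has finitely many gates $y_j=\sigma_j(z_j)$, arranged in $L$ layers. Each $\sigma_j:\mathbb R^k\to\mathbb R$ is an arbitrary continuous function. Each $z_j$ is an affine function of the input and of the gate outputs of earlier layers. The output $z_{\rm out}$ is an affine function of the input and all gate outputs. The network is scalar if $k=1$.*

**Definition (Neuron-wise relaxation).** *Let $C_j(I)$ be the convex hull of the graph of $\sigma_j$ over a box $I$. Put $P_0(x,r)=B(x,r)$. For a gate $j$ in layer $m$, let $I_j(x,r)$ be the smallest box containing $z_j(P_{m-1}(x,r))$, and put*

$$P_m(x,r)=\{(p,(y_j)_j):\ p\in P_{m-1}(x,r),\ (z_j(p),y_j)\in C_j(I_j(x,r))\text{ for all } j \text{ in layer } m\}.$$

*The gap $\Gamma_N(x,r)$ is the oscillation of $z_{\rm out}$ over the points of $P_L(x,r)$ whose input is $x$.*

By induction, these sets are compact and convex, contain the true states of the network, and grow when the ball is replaced by one containing it.

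A *neuron-wise certifier* treats the layers in order. It derives a box for $z_j$ from the input region and the inequalities it already has. It then adds any linear inequalities valid on the graph of $\sigma_j$ over that box. At the end it derives affine bounds $g^-\le z_{\rm out}\le g^+$ in terms of the input. This covers interval arithmetic, DeepPoly, CROWN, α-CROWN, and AutoLiRPA with LinSyn, SOL or SLiR.

The volume between the two bounds is the volume of the ball times $g^+(x)-g^-(x)$ [4, Proposition 1]. The gap therefore measures the least achievable discrepancy volume:

**Proposition 1.** *Every neuron-wise certifier on $B(x,r)$ has $g^+(x)-g^-(x)\ge\Gamma_N(x,r)$. Conversely, there are affine bounds $g^\pm$ valid on $P_L(x,r)$, each tight at a point with input $x$. They satisfy $g^+-g^-\le(1+t/r)\Gamma_N(x,r)$ on $B(x,t)$ for $t\le r$.*

*Proof.* If the certifier's inequalities hold on $P_{m-1}$, its next boxes contain the $I_j$, so its next inequalities hold on $P_m$. Thus its final bounds hold on $P_L$.

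For the converse, project $P_L$ onto the input and output, and take supporting hyperplanes above and below the interior point $x$. Their difference is affine, nonnegative on $B(x,r)$, and equal to $\Gamma_N(x,r)$ at $x$. $\square$

Two matrix norms describe the outcome:

$$\|H\|_{\rm op}=\max_{\|v\|\le1}|v^\top Hv|\quad(H\text{ symmetric}),\qquad \|H\|_{\rm nuc}=\min\Big\{\sum_i\|u_i\|_*\|w_i\|_*:\ H=\sum_i u_iw_i^\top\Big\}.$$

For $\ell_2$ balls they are the largest singular value and the sum of the singular values. For $\ell_\infty$ balls, $\|H\|_{\rm nuc}=\sum_{i,j}|H_{ij}|$.

**Proposition 2.** *Let $f\in C^2$ and $H=\nabla^2f(x)$. The optimal linear bounds of $f$ on $B(x,r)$ differ at $x$ by between $\frac12r^2\|H\|_{\rm op}$ and $r^2\|H\|_{\rm op}$, up to an error $o(r^2)$ that vanishes for quadratic $f$.*

*Proof.* For quadratic $f$, the tangent plane raised by $\frac12r^2\max_{\|v\|\le 1} v^\top Hv$ is an upper bound. It is optimal, because any affine upper bound is at least $\frac12(f(x+rv)+f(x-rv))$ at $x$. The lower bound is symmetric. Taylor's theorem gives the general case. $\square$

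**Theorem 1.** *Let $f\in C^2(\mathbb R^d)$ and let $\Omega$ be bounded and open.*

*(a) If networks $N_r$ of depth $L$ and arity $k$ converge to $f$ in $L^1(\Omega)$ as $r\to0$, then*

$$\liminf_{r\to0}\frac1{r^2}\int_\Omega\Gamma_{N_r}(x,r)\,dx\ \ge\ c(k,L)\int_\Omega\|\nabla^2f(x)\|_{\rm nuc}\,dx .$$

*Here $c(k,L)>0$ depends only on $k$ and $L$, and $c(1,L)=1/(8\pi L^{3/2})$.*

*(b) There are scalar networks $N_r$ of depth two, converging uniformly to $f$ on $\Omega$, such that $\Gamma_{N_r}(x,r)\le r^2(\|\nabla^2f(x)\|_{\rm nuc}+o(1))$ uniformly on $\Omega$.*

In (a) the width, weights and activations may depend on $r$ in any way, and no rate of convergence is assumed. The networks may have structure at scales far below $r$, as those of [2, 15] do. Expanding them in a Taylor series therefore proves nothing.

## 4 The price of decomposition

The lower bound comes from attaching a slope to every ball. This slope describes the network well on the ball, and its derivative in the center is controlled by the gap.

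### 4.1 Slope fields

To avoid degenerate boxes, fix $\eta>0$ and extend every $I_j$ by $\eta$ on each side during the construction of the relaxation. Call the resulting gap $\Gamma_\eta(x)$. Monotonicity and the converse part of Proposition 1 still hold.

As $\eta\downarrow0$ the padded sets decrease to the original ones. This follows layer by layer: ranges over decreasing compact sets converge, and so do hulls of a continuous graph over decreasing boxes. The same argument for shrinking balls shows that the gaps are upper semicontinuous in $x$. Hence the integrals of $\Gamma_\eta$ over bounded sets, and its maxima over compact sets, converge to those of $\Gamma_N(\cdot,r)$. Sections 4.1–4.3 use the padded relaxation.

**Proposition 3.** *For every network of depth $L$ and arity $k$, and all $r,\eta>0$, there is a locally Lipschitz field $a:\mathbb R^d\to\mathbb R^d$ with*

$$\operatorname*{osc}_{\|v\|\le r/2}\big(N(x+v)-a(x)\cdot v\big)\le C_1\Gamma_\eta(x)\quad\text{for all }x,\tag{1}$$

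$$\|Da(x)\|_{\rm nuc}\le C_2\,\Gamma_\eta(x)/r^2\quad\text{for almost all }x.\tag{2}$$

*The constants depend only on $k$ and $L$. For $k=1$ one can take $C_1=3$ and $C_2=8\pi L^{3/2}$.*

The proof gives each layer its own window of radii. Put

$$h=\frac r{4L},\qquad t_m=\frac r2+(2m-1)h,$$

so that the windows $[t_m-h,t_m+h]$ tile $[r/2,r]$. We average with the probability density $\varphi(\tau)=\frac2h\sin^2(\pi\tau/h)$ on $[0,h]$, extended by zero. It satisfies

$$\int|\varphi'|=\frac4h,\qquad\int\frac{\varphi'^2}{\varphi}=\frac{4\pi^2}{h^2}.$$

**Lemma 1.** *Let $s$ be a locally bounded real function on $\mathbb R^d\times[0,2h]$. Suppose that $s(x',\tau)\le s(x,\tau+\delta)$ whenever $\|x-x'\|\le\delta$ and $\tau+\delta\le 2h$. Then $\bar s(x)=\int\varphi(\tau)s(x,\tau)\,d\tau$ is locally Lipschitz, and wherever it is differentiable,*

$$\|\nabla\bar s(x)\|_*\le-\int\varphi'(\tau)s(x,\tau)\,d\tau.$$

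*Proof.* The function $s$ is monotone in $\tau$, so the integrals exist. For $\delta=\|x-x'\|\le h$,

$$\bar s(x')-\bar s(x)\le\int\big(\varphi(\tau-\delta)-\varphi(\tau)\big)s(x,\tau)\,d\tau .$$

The right side is $O(\delta)$ locally uniformly, and $x,x'$ can be exchanged. Divide by $\delta$ and let $\delta\to0$. $\square$

### 4.2 Scalar activations

*Proof of Proposition 3 for $k=1$.*

**Admissible lines.** For a gate $j$ in layer $m$ and $\tau\in[0,2h]$, call an affine function $\ell$ *$(x,\tau)$-admissible* if

$$(z,\ell(z))\in C_j\big(I_j(x,t_m+\tau)\big)\quad\text{for all } z\in I_j(x,t_m-\tau).$$

These lines lie inside the hull, so they are not bounds. The chord of $\sigma_j$ over the inner interval is admissible. The admissible lines form a convex set, which is compact because the inner interval has length at least $2\eta$.

Let $s_j^+$ and $s_j^-$ be their largest and smallest slopes. These are locally bounded functions of $(x,\tau)$. Put

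$$s_j=\tfrac12(s_j^++s_j^-),\qquad\omega_j=\tfrac12(s_j^+-s_j^-).$$

If $\|x-x'\|\le\delta$, then $B(x,t_m-\tau-\delta)\subset B(x',t_m-\tau)$ and $B(x',t_m+\tau)\subset B(x,t_m+\tau+\delta)$. So every $(x',\tau)$-admissible line is $(x,\tau+\delta)$-admissible. Lemma 1 applies to $s_j^+$ and to $-s_j^-$, and gives

$$\|\nabla\bar s_j(x)\|_*\le\int|\varphi'(\tau)|\,\omega_j(x,\tau)\,d\tau\quad\text{almost everywhere}.\tag{3}$$

**The field.** Suppose every gate is replaced by a line, with slopes $s=(s_j)$. Let $A(s)$ be the gradient of the resulting output with respect to the input, and $w_j(s)$ the gradient of $z_j$. Let $\lambda_j(s)$ be the derivative of the output with respect to a constant added to $y_j$.

A path through the network meets each layer at most once. So $A$ is affine in the slopes of each layer separately, and $\partial A/\partial s_j=\lambda_jw_j$ does not depend on the slopes in the layer of $j$. Define

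$$a(x)=A(\bar s(x)),\qquad\text{so that}\qquad Da=\sum_j\lambda_j(\bar s)\,w_j(\bar s)\,\nabla\bar s_j^{\top}\quad\text{almost everywhere}.$$

Draw $\tau_1,\dots,\tau_L$ independently from $\varphi$, and give gate $j$ in layer $m$ the slope $s_j(x,\tau_m)$. By independence, $a(x)=\mathbb E\,A(s)$ and $\lambda_j(\bar s)w_j(\bar s)=\mathbb E[\lambda_j(s)w_j(s)]$. Set

$$\xi_m=\frac{\varphi'(\tau_m)}{\varphi(\tau_m)},\qquad D_m=\sum_{j\text{ in layer }m}|\lambda_j(s)|\,\|w_j(s)\|_*\,\omega_j(x,\tau_m).$$

For $j$ in layer $m$, the vector $\lambda_jw_j$ is independent of $\tau_m$. Therefore (3) yields

$$\|Da(x)\|_{\rm nuc}\le\mathbb E\sum_{m=1}^L|\xi_m|D_m.\tag{4}$$

**Admissible networks stay in the relaxation.** Fix $x$ and $\tau_1,\dots,\tau_L$. Replace each gate in layer $m$ by any $(x,\tau_m)$-admissible line, and take any input in $B(x,r/2)$. We claim that the state after layer $m$ lies in $P_m(x,t_m+h)$.

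By induction the preceding state lies in $P_{m-1}(x,t_m-h)$, so $z_j\in I_j(x,t_m-\tau_m)$. Admissibility then puts $(z_j,y_j)$ in $C_j(I_j(x,t_m+h))$, which proves the claim. In particular the final state lies in $P_L(x,r)$.

Choose admissible lines $\ell_j^\pm$ with slopes $s_j^\pm$, and let $\ell_j$ be their average. Both $N$ and the affine network built from the $\ell_j$ lie between the bounds $g^\pm$ of Proposition 1. On $B(x,r/2)$ they therefore differ by at most $\frac32\Gamma_\eta(x)$. This proves (1) with $A(s)$ in place of $a(x)$. Oscillation is convex in the slope, so averaging over the $\tau_m$ proves (1).

**Freedom in slope creates a gap.** Let $[l,u]$ be the inner interval of gate $j$, and let $e_j=\frac12(\ell_j^+-\ell_j^-)$. Let $\nu_j$ be the affine function equal to $|e_j|$ at $l$ and at $u$. At each endpoint, $\ell_j\pm\nu_j$ agrees with one of $\ell_j^+,\ell_j^-$. By convexity of the hull, both lines $\ell_j\pm\nu_j$ are admissible.

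Since $e_j$ has slope $\omega_j$, we have $\nu_j(l)+\nu_j(u)\ge\omega_j(u-l)$. Hence

$$\nu_j(z)\ge\omega_j\min(z-l,\,u-z)\quad\text{on }[l,u].$$

In the network built from the $\ell_j$, the input $x+v$ gives $z_j=z_j^0+w_j\cdot v$. This lies in $[l,u]$ for all $\|v\|\le r/2$, so

$$\nu_j(z_j^0)\ge\tfrac r2\|w_j\|_*\,\omega_j.\tag{5}$$

For $\theta\in[-1,1]^L$, replace gate $j$ in layer $m$ by the admissible line $\ell_j+\theta_m\operatorname{sign}(\lambda_j)\nu_j$. Let $G(\theta)$ be the output at input $x$. The function $G$ is affine in each $\theta_m$, and its values lie in an interval of length $\Gamma_\eta(x)$. By (5),

$$\partial_mG(0)=\sum_{j\text{ in layer }m}|\lambda_j|\,\nu_j(z_j^0)\ge\tfrac r2D_m .$$

For uniformly random signs $\theta$, we have $\partial_mG(0)=\mathbb E_\theta[\theta_mG(\theta)]$. Bessel's inequality gives

$$\sum_m(\partial_mG(0))^2\le\operatorname{Var}_\theta G\le\tfrac14\Gamma_\eta(x)^2 .$$

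So $\sum_mD_m^2\le\Gamma_\eta(x)^2/r^2$ for every choice of the $\tau_m$. By (4) and Cauchy–Schwarz,

$$\|Da(x)\|_{\rm nuc}\le\frac{\Gamma_\eta(x)}r\Big(\mathbb E\sum_m\xi_m^2\Big)^{1/2}=\frac{\Gamma_\eta(x)}r\cdot\frac{2\pi\sqrt L}h=\frac{8\pi L^{3/2}\,\Gamma_\eta(x)}{r^2}.\qquad\square$$

### 4.3 Gates with several inputs

For $k\ge2$ the hull of a gate need not contain the graph of any affine function. The product of two inputs is an example. We use approximate slopes instead, at the cost of a worse dependence on depth. Define

$$E_j(I)=\min_{g\in\mathbb R^k}\ \operatorname*{osc}_{z\in I}\big(\sigma_j(z)-g\cdot z\big),$$

which is nondecreasing in $I$.

**Lemma 2.** *Fix a ball and its relaxation. Let $\psi$ be an affine function on $P_m$ with coefficients $\lambda_j$ on the outputs of layer $m$. Then $\sum_j|\lambda_j|E_j(I_j)\le4\cdot3^{m}\operatorname{osc}_{P_m}\psi$.*

*Proof.* Call a point $p$ of a convex set *$\kappa$-central* if $p-\kappa(q-p)$ lies in the set for every $q$ in it. We first show that $P_m$ has a $3^{-m}$-central point. For $m=0$, take the center of the ball.

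Let $p$ be $\kappa$-central in $P_{m-1}$, with $\kappa\le1$. Extend it by taking each $y_j$ at the midpoint of the vertical section of $C=C_j(I_j)$ over $z_j(p)$. For each gate, move the origin to this point of $C$.

Let $q\in C$ come from a point of $P_m$. By centrality there is $q'\in C$ whose $z$-part is $-\kappa$ times that of $q$. Then $e=(\kappa q+q')/(1+\kappa)$ lies in the vertical section through the origin, so $-e\in C$. Thus

$$-\kappa q=q'+(1+\kappa)(-e)\in(2+\kappa)C .$$

The extended point is therefore $\kappa/3$-central.

Now let $\Theta_j(z)$ be the length of the vertical section of $C_j(I_j)$ over $z$. It is concave and nonnegative. Let $c$ be the center of $I_j$. The two supporting affine functions at $c$ differ by at most $2\Theta_j(c)$ on the box, so $E_j(I_j)\le2\Theta_j(c)$.

If $p$ is $\kappa$-central in $P_{m-1}$, then $z_j(p)$ is $\kappa$-central in $I_j$, coordinate by coordinate. Concavity gives

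$$\Theta_j(z_j(p))\ge\frac\kappa{1+\kappa}\Theta_j(c)\ge\frac\kappa4E_j(I_j).$$

Over $p$ the $y_j$ vary independently. Hence $\operatorname{osc}_{P_m}\psi\ge\sum_j|\lambda_j|\Theta_j(z_j(p))$. $\square$

*Proof of Proposition 3 for general $k$.* For $j$ in layer $m$, consider the slopes $g$ with

$$\operatorname*{osc}_{I_j(x,t_m-\tau)}(\sigma_j-g\cdot z)\le E_j\big(I_j(x,t_m+\tau)\big).$$

They form a nonempty compact set, nested in $(x,\tau)$ as the admissible lines were. Let $s_{j,i}(x,\tau)$ be the largest $i$-th coordinate in this set. Lemma 1 applies to it. Define $a=A(\bar s)$, $\lambda_j$ and $w_{j,i}$ as before, using the slopes $\bar s$.

Fix $x$. Write $J_j=I_j(x,t_m-h)$, with side lengths $|J_{j,i}|$. Write $E_j=E_j(I_j(x,t_m+h))$, attained by a slope $g^0$. For $\tau\le h$, both $g^0$ and any $g$ in the set leave oscillation at most $E_j$ on $J_j$. Hence $|s_{j,i}-g_i^0|\le2E_j/|J_{j,i}|$. Together with Lemma 1 and $\int\varphi'=0$, this gives

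$$\operatorname*{osc}_{J_j}(\sigma_j-\bar s_j\cdot z)\le(2k+1)E_j,\qquad\|\nabla\bar s_{j,i}\|_*\le\frac{8E_j}{h|J_{j,i}|}.\tag{6}$$

Let $Q_0=B(x,r/2)$ and $Q_m=P_m(x,t_m+h)$. Given an affine $\psi$ on $Q_m$, let $\psi'$ result from substituting $\bar s_j\cdot z_j$ for each $y_j$ of layer $m$. Every point of $Q_{m-1}$ extends to $Q_m$ by the true gate values. So (6) and Lemma 2 give

$$\operatorname{osc}_{Q_{m-1}}\psi'\le\big(1+4(2k+1)3^L\big)\operatorname{osc}_{Q_m}\psi .$$

Substituting through any number of layers thus multiplies oscillation by at most $M=(1+4(2k+1)3^L)^L$. We use this twice.

Starting from $\psi=z_{j,i}$ on $Q_{m-1}$ gives $r\|w_{j,i}\|_*\le M|J_{j,i}|$.

Starting from $\psi=z_{\rm out}-g^+$, whose oscillation on $Q_L$ is at most $2\Gamma_\eta$, gives $r\|a-\nabla g^+\|_*\le2M\Gamma_\eta$. This proves (1) with $C_1=2+2M$. Applying Lemma 2 at each layer along the way also gives $\sum_j|\lambda_j|E_j\le8L3^LM\Gamma_\eta$, where the sum is over all gates. Finally, by (6),

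$$\|Da\|_{\rm nuc}\le\sum_{j,i}|\lambda_j|\,\|w_{j,i}\|_*\|\nabla\bar s_{j,i}\|_*\le\frac{8kM}{rh}\sum_j|\lambda_j|E_j\le256\,kL^23^LM^2\,\frac{\Gamma_\eta}{r^2}.\qquad\square$$

### 4.4 The lower bound

*Proof of Theorem 1(a).* Pass to a sequence $r\to0$ realizing the lower limit, which we may assume finite. For each $r$, choose $\eta$ with $\int_\Omega\Gamma_\eta\le\int_\Omega\Gamma_{N_r}+r^3$, and let $a_r$ be the field of Proposition 3.

Let $\rho$ be a smooth probability density supported in $B(0,1/2)$, and put $\rho_r(v)=r^{-d}\rho(v/r)$. Integration by parts gives

$$\nabla(N_r*\rho_r)(x)-a_r(x)=\int\big(N_r(x-v)+a_r(x)\cdot v-N_r(x)\big)\nabla\rho_r(v)\,dv .$$

By (1) this is $O(\Gamma_\eta(x)/r)$, so its $L^1(\Omega)$ norm is $O(r)$. Also $N_r*\rho_r\to f$ in $L^1$ on compact subsets of $\Omega$. Therefore $a_r\to\nabla f$ and $Da_r\to\nabla^2f$ as distributions.

Take a smooth matrix field $S$, compactly supported in $\Omega$, with values in the unit ball of the norm dual to $\|\cdot\|_{\rm nuc}$. By (2),

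$$\int_\Omega\langle S,\nabla^2f\rangle=\lim\int_\Omega\langle S,Da_r\rangle\le C_2\lim\frac1{r^2}\int_\Omega\Gamma_{N_r}.$$

The supremum of the left side over $S$ is $\int_\Omega\|\nabla^2f\|_{\rm nuc}$. This proves the claim with $c(k,L)=1/C_2$. $\square$

### 4.5 The matching construction

We compute the same function many times, with each copy tuned to one location. A second layer then selects the appropriate copies without changing the true output.

*Proof of Theorem 1(b).* Enclose $\Omega$ in a cube. Polynomials are dense in $C^2$ of the cube. By a diagonal argument it suffices to treat a polynomial $F$ and a fixed $\varepsilon>0$. We construct networks computing $F$ exactly, with gap at most $r^2(\|\nabla^2F(x)\|_{\rm nuc}+\varepsilon)+O(r^3)$.

We use one elementary fact. Over an interval of length $\ell$, the hull of the graph of $\sigma$ lies within vertical distance $\ell^2\max|\sigma''|/8$ of the graph. This follows from Taylor's theorem, since a distribution on the interval has variance at most $\ell^2/4$.

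Every polynomial is a finite sum $\sum_j\sigma_j(w_j\cdot x)$ with univariate polynomials $\sigma_j$. Write $F$ in this way, and call the resulting one-layer network $Y$.

For a point $q$, symmetrize an optimal nuclear decomposition of $\nabla^2F(q)$. Apply the identity

$$uw^\top+wu^\top=\tfrac12\big[(u+w)(u+w)^\top-(u-w)(u-w)^\top\big]$$

to its terms, scaled so that $\|u\|_*=\|w\|_*$. This gives

$$\nabla^2F(q)=\sum_ic_iu_iu_i^\top,\qquad\sum_i|c_i|\,\|u_i\|_*^2\le2\|\nabla^2F(q)\|_{\rm nuc}.$$

Let $\sigma_{j,q}$ be $\sigma_j$ minus its second-order Taylor polynomial at $w_j\cdot q$. Then

$$Y_q=F(q)+\nabla F(q)\cdot(x-q)+\tfrac12\sum_ic_i\big(u_i\cdot(x-q)\big)^2+\sum_j\sigma_{j,q}(w_j\cdot x)$$

is another one-layer network computing $F$. The $i$-th square contributes $\frac12|c_i|r^2\|u_i\|_*^2$ to its gap. Also $\sigma_{j,q}''=O(\|x-q\|+r)$ on the relevant interval, and $\nabla^2F$ is Lipschitz on the cube. Hence, for $x$ and $q$ in the cube and $r\le1$,

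$$\Gamma_{Y_q}(x,r)\le r^2\big(\|\nabla^2F(x)\|_{\rm nuc}+C_F(\|x-q\|+r)\big),\tag{7}$$

with $C_F$ independent of $x$, $q$ and $r$.

Let $\beta_q$ be the tensor-product Bernstein polynomials of the cube, indexed by grid points $q$. They are nonnegative and sum to one. Choose their degree so that $C_F\sum_q\beta_q(x)\|x-q\|\le\varepsilon$ on the cube. Compute each $\beta_q$ by a one-layer network $T_q$, and set

$$N_r=Y+\frac r2\sum_q\Big[\Big(T_q+\frac{Y_q-Y}r\Big)^2-T_q^2\Big].$$

This network has depth two. It computes $F$, because $Y_q=Y$ on true states.

On the relaxation of $B(x,r)$ we have $Y_q-Y=O(r^2)$ and $T_q=\beta_q(x)+O(r)$, uniformly in $x\in\Omega$. The inputs of the second-layer squares thus range over intervals of length $O(r)$. Their relaxed outputs are within $O(r^2)$ of the squares of their inputs. Expanding, every relaxed state satisfies

$$z_{\rm out}=Y+\sum_q\beta_q(x)(Y_q-Y)+O(r^3)=\sum_q\beta_q(x)Y_q+O(r^3).$$

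The required bound follows from (7). $\square$

## 5 Evaluation

We now evaluate the price for the two standard perturbation models. The evaluation is analytic and holds at finite radius.

For $\ell_2$ balls, $\|H\|_{\rm nuc}\le d\|H\|_{\rm op}$, with equality for the identity. For $\ell_\infty$ balls, apply Cauchy–Schwarz and Khintchine's inequality to the rows, and then polarize:

$$\|H\|_{\rm nuc}\le\sqrt{2d}\max_{\|v\|_\infty\le1}\|Hv\|_1\le2\sqrt{2d}\,\|H\|_{\rm op}.$$

Hadamard matrices attain this order. By Theorem 1 and Proposition 2, the worst-case price at any fixed depth $L\ge2$ and fixed arity is therefore $\Theta(d)$ for $\ell_2$ and $\Theta(\sqrt d)$ for $\ell_\infty$.

Below, $f(x)=\frac12x^\top Hx$, and $N$ is a scalar network of depth $L$ with $|N-f|\le\delta$ on the unit ball. Comparing $v$ with $-v$ in (1) gives

$$r\,\|a(x)-Hx\|_*\le3\Gamma_\eta(x)+2\delta\tag{8}$$

whenever $B(x,r)$ lies in the unit ball. We omit $\eta$ from the notation, since the estimates pass to the limit by Section 4.1.

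### 5.1 $\ell_\infty$ regions

Let $d$ be a power of two, and let $H$ be the symmetric Sylvester–Hadamard matrix. The optimal linear bounds of $f$ have gap at most $r^2d^{3/2}$.

**Theorem 2.** *Let $r\le1/2$, and let $\Gamma^*$ be the maximum of $\Gamma_N(x,r)$ over $\|x\|_\infty\le1/2$. Then*

$$\Gamma^*+\delta\ \ge\ \frac{r^2d^{3/2}}{54}\,\min\Big\{\frac{\sqrt d}{L^{3/2}},\ \frac1{r\sqrt{\ln2d}}\Big\}.$$

*Proof.* Draw $X$ from the density $p(x)=\prod_i2\cos^2(\pi x_i)$ on $[-\frac12,\frac12]^d$, and put $\xi=\nabla\ln p(X)$. The coordinates of $\xi$ are independent and symmetric, with variance $4\pi^2$.

Conditionally on their absolute values, each coordinate of $H\xi$ is a sum with random signs. The sub-Gaussian maximal inequality gives

$$\mathbb E\|H\xi\|_\infty\le\sqrt{2\ln2d}\ \mathbb E\|\xi\|_2\le2\pi\sqrt{2d\ln2d}.$$

The entries of $H$ are $\pm1$, so $\langle H,Da\rangle\le\|Da\|_{\rm nuc}$. Integration by parts, (2) and (8) give

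$$d^2=\mathbb E\langle H,Da(X)\rangle+\mathbb E\big[(a(X)-HX)^\top H\xi\big]\le\frac{8\pi L^{3/2}\Gamma^*}{r^2}+\frac{6\pi\sqrt{2d\ln2d}\,(\Gamma^*+\delta)}r .$$

One of the last two terms is at least $d^2/2$. $\square$

Both terms in the minimum are necessary. One layer of squares has gap at most $r^2d^2$. The best constant bounds differ by at most $2rd^{3/2}$, and the networks of [2, 15] come arbitrarily close to them. At fixed depth and for $r\ge d^{-1/2}$, neuron-wise linear bounds therefore improve on that constant-bound guarantee by at most a factor $O(\sqrt{\log d})$.

### 5.2 $\ell_2$ regions

Let $f(x)=\frac12\|x\|_2^2$, which up to scale is the statistic computed by RMS normalization. Its optimal gap is $r^2/2$.

**Theorem 3.** *Let $d\ge2$ and $r\le1/4$. Suppose $N$ has $n$ gates, and let $\Gamma^*$ be the maximum of $\Gamma_N(x,r)$ over $\|x\|_2\le3/4$. Then*

$$\Gamma^*+\delta\ \ge\ \frac{r^2}{51}\,\min\Big\{\frac1r,\ \max\Big\{\frac d{L^{3/2}},\ \sqrt{\frac d{\ln2n}}\Big\}\Big\}.$$

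*Proof.* We may assume $\Gamma^*+\delta<r/12$. By the divergence theorem, any Lipschitz field within $1/4$ of the identity on $B(0,1/2)$ has mean divergence at least $d/2$ there. By (8), $a$ is such a field. Since $\operatorname{div}a\le\|Da\|_{\rm nuc}$, (2) gives $\Gamma^*\ge r^2d/(16\pi L^{3/2})$.

For the size bound we build a second field, using the unpadded relaxation. Fix a finite $r/4$-net of $B(0,\frac12+\frac r4)$. For a point $y$ of this ball, let $c$ be its nearest net point. Let $b(y)$ be the slope of the bound $g^+$ of Proposition 1 on $B(c,r)$.

On that ball $-\delta\le g^+-f\le2\Gamma^*+\delta$. Comparing opposite points gives $\|b(y)-c\|_2\le(\Gamma^*+\delta)/r$. Let $\bar b(x)$ be the average of $b$ over $B(x,r/4)$. This field is Lipschitz and lies within $\frac1{12}+\frac1{16}<\frac14$ of the identity. With $u$ uniform on the unit sphere,

$$\operatorname{div}\bar b(x)=\frac{4d}r\,\mathbb E\big[b(x+\tfrac r4u)\cdot u\big].\tag{9}$$

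Fix $x$, and replace each gate by its chord over $I_j(x,r/2)$, or by a constant if that interval is a point. Let $A_0$ be the resulting affine output and $a_0$ its gradient. Let $w_j$ be the gradient of $z_j$. Inputs in $B(x,r/2)$ produce states in $P_L(x,r/2)$.

Take $y\in B(x,r/4)$, with net point $c$, so that $B(x,r/2)\subset B(c,r)$. Let $v$ be any vector with $|w_j\cdot v|\le\frac r2\|w_j\|_2$ for all $j$. The states at $x\pm v$ satisfy every gate constraint of $P_L(c,r)$, even if these inputs lie outside $B(c,r)$.

The gate constraints alone imply $z_{\rm out}\le g^+$. Otherwise the segment from a tight point with input $c$ to a violating point would contain a violating point of $P_L(c,r)$. Therefore

$$|(b(y)-a_0)\cdot v|\le g^+(x)-A_0(x)\le\tfrac32\Gamma^* .$$

By homogeneity, for every vector $u$,

$$|(b(y)-a_0)\cdot u|\le\frac{3\Gamma^*}r\max_{j:\,w_j\ne0}\frac{|w_j\cdot u|}{\|w_j\|_2}.$$

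On the sphere this maximum has mean at most $\sqrt{2\ln(2n)/d}$, and $a_0\cdot u$ has mean zero. Substituting into (9) and averaging over $x$ gives $d/2\le12\,\Gamma^*\sqrt{2d\ln2n}/r^2$. $\square$

Table 1 collects the consequences for scalar networks at $r=1/d$.

**Table 1: The price of decomposition.** The last column gives what is necessary for $\Gamma^*+\delta$ to be within a constant factor of the optimal gap.

| Region | Optimal gap | Best neuron-wise gap at fixed depth | Necessary for tightness |
|---|---|---|---|
| $\ell_\infty$ | $O(r^2d^{3/2})$ | $\Theta(r^2d^2)$ | depth $\Omega(d^{1/3})$ |
| $\ell_2$ | $r^2/2$ | $\Theta(r^2d)$ | depth $\Omega(d^{2/3})$ and size $2^{\Omega(d)}$ |

## 6 Conclusion

Optimal linear bounds are governed by the operator norm of the Hessian. The best neuron-wise bounds, over all networks of a fixed depth, are governed by its nuclear norm. Such a network can be nearly optimal only when the two norms are comparable on average, which in the Euclidean case means that the curvature has low effective rank. Wider layers and new activations cannot change this, even if each activation is bounded optimally.

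The results concern bounds that relate the output to the input, without branching or constraints coupling several neurons. They do not limit the certification of output ranges alone, where universal approximation holds. We have not determined the true dependence on depth. It remains open whether sufficiently deep and large networks can attain the optimal gap within a constant factor.

## References

[1] S. Aziznejad, J. Campos, and M. Unser. Measuring complexity of learning schemes using Hessian–Schatten total variation. *SIAM Journal on Mathematics of Data Science*, 2023.

[2] M. Baader, M. Mirman, and M. Vechev. Universal approximation with certified networks. In *ICLR*, 2020.

[3] M. Baader, M. N. Müller, Y. Mao, and M. Vechev. Expressivity of ReLU-networks under convex relaxations. In *ICLR*, 2024.

[4] Y. Biktairov and J. Deshmukh. SOL: Sampling-based optimal linear bounding of arbitrary scalar functions. In *NeurIPS*, 2023.

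[5] N. Boland, S. S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink. Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Mathematical Programming*, 162, 2017.

[6] R. Bunel, O. Hinder, S. Bhojanapalli, and K. Dvijotham. An efficient nonconvex reformulation of stagewise convex optimization problems. In *NeurIPS*, 2020.

[7] H.-M. Chiu, H. Li, H. Zhang, and R. Y. Zhang. Affine-image propagation for tight and scalable neural network verification. arXiv:2611.26978, 2026.

[8] P. Kern, L. Antal, E. Ábrahám, and C. Sinz. Shifting-based optimizable linear relaxations for general activation functions. arXiv:2606.20292, 2026.

[9] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114, 1957.

[10] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.

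[11] B. Paulsen and C. Wang. LinSyn: Synthesizing tight linear bounds for arbitrary neural network activation functions. In *TACAS*, 2022.

[12] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. In *NeurIPS*, 2019.

[13] G. Singh, T. Gehr, M. Püschel, and M. Vechev. An abstract domain for certifying neural networks. In *POPL*, 2019.

[14] C. Tjandraatmadja, R. Anderson, J. Huchette, W. Ma, K. Patel, and J. P. Vielma. The convex relaxation barrier, revisited: Tightened single-neuron relaxations for neural network verification. In *NeurIPS*, 2020.

[15] Z. Wang, A. Albarghouthi, G. Prakriya, and S. Jha. Interval universal approximation for neural networks. In *POPL*, 2022.

[16] K. Xu, Z. Shi, H. Zhang, Y. Wang, K.-W. Chang, M. Huang, B. Kailkhura, X. Lin, and C.-J. Hsieh. Automatic perturbation analysis for scalable certified robustness and beyond. In *NeurIPS*, 2020.

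[17] K. Xu, H. Zhang, S. Wang, Y. Wang, S. Jana, X. Lin, and C.-J. Hsieh. Fast and complete: Enabling complete neural network verification with rapid and massively parallel incomplete verifiers. In *ICLR*, 2021.

[18] H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, and L. Daniel. Efficient neural network robustness certification with general activation functions. In *NeurIPS*, 2018.
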